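# Sparse Kernel Confidence Intervals with Fewer Inducing Points than the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse approximations summarize a kernel model of $n$ observations by $m$ inducing points. Existing confidence intervals keep the width of the exact model only when $m$ is comparable to the effective dimension, which may be of order $n$. We show that polynomially fewer points suffice when they are chosen using the responses. With $\mathcal O(m)$ points, the Nyström error $\lambda_{\max}$ in the confidence multiplier of Vakili et al. (2022) can be replaced by $\lambda_{\max}/m$. In particular, $\mathcal O(\sqrt n)$ points suffice for every bounded kernel and every design. In uniform regression and black-box optimization, the number of inducing points falls from the information gain $\gamma_k(n)$ to $\gamma_k(n/\gamma_k(n))$, with no loss in the rates. For Matérn kernels, with $\theta=d/(2\nu+d)$, it falls from $\tilde{\mathcal O}(n^{\theta})$ to $\mathcal O((n/\log n)^{\theta(1-\theta)})$, which is $o(n^{1/4})$ for every smoothness and dimension. We give lower bounds that match up to a logarithm for confidence intervals with any kernel, and up to constants for Matérn regression.

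## 1 Introduction

Kernel ridge regression and Gaussian process (GP) models supply a prediction together with a measure of its uncertainty. The exact predictor has one term for each observation. The Nyström method (Williams and Seeger, 2001) and sparse variational GPs (SVGPs; Titsias, 2009) replace it by a combination of $m$ kernel functions, centred at *inducing points*. A basic question is how small $m$ can be before the guarantees of the exact model are lost.

Vakili, Scarlett, Shiu and Bernacchia (2022, Theorem 3.5) proved the following for a function $f$ of RKHS norm at most $C$, observed in $R$-sub-Gaussian noise. If the design and the inducing points are independent of the noise, then each side of the interval $\bar\mu_n(x)\pm\beta\bar\sigma_n(x)$ is valid with probability $1-\delta$, where

$$\beta=\Big(2+\frac{\sqrt{\lambda_{\max}}}{\tau}\Big)C+\frac R\tau\sqrt{2\log(1/\delta)}. \tag{1}$$

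Here $\bar\mu_n$ and $\bar\sigma_n^2$ are the SVGP mean and variance, $\tau^2$ is the regularization parameter, and $\lambda_{\max}$ is the spectral error in the kernel matrix. If that matrix has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then $\lambda_{\max}\ge\lambda_{m+1}$. A bounded multiplier therefore requires $\lambda_{m+1}=\mathcal O(1)$. We show that, for a predictor whose inducing points depend on the responses, $\lambda_{m+1}=\mathcal O(m)$ is enough.

**Contributions and paper structure.** Section 2 fixes notation. Section 3 gives a procedure that recentres any valid confidence band on a short kernel expansion (Theorem 3.1). It yields our main result, in which $\lambda_{\max}$ in (1) becomes $\lambda_{m+1}/m$ (Theorem 3.2). The number of points it uses is optimal up to a logarithm for every kernel and design (Theorem 3.4).

Section 4 treats regression, where the learner chooses the design. There the SVGP mean itself attains the uniform rate of Vakili et al. with the reduced number of points (Theorem 4.2). For Matérn kernels we determine the optimal number of points, both with and without access to the responses (Theorem 4.3). Section 5 treats optimization. The table summarizes the numbers of inducing points, with $\tilde d$ the effective dimension.

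| Guarantee | Vakili et al. (2022) | This paper |
|---|---|---|
| Simultaneous intervals of the same order as the exact GP's, any kernel | $\tilde{\mathcal O}(\tilde d)$, up to $n$ | $\mathcal O(\min_{q\ge1}\{q+\lambda_{q+1}\})=\mathcal O(\sqrt n)$ |
| The same, Matérn, any design | $\tilde{\mathcal O}(n^{d/(2\nu+d)})$ | $\mathcal O(n^{d/(2\nu+2d)})$ |
| Uniform error $\tilde{\mathcal O}(\sqrt{\gamma_k(n)/n})$, any kernel | $\tilde{\mathcal O}(\gamma_k(n))$ | $\mathcal O(\gamma_k(\lceil n/\gamma_k(n)\rceil))$ |
| The same, Matérn | $\tilde{\mathcal O}(n^{\theta})$ | $\mathcal O((n/\log n)^{\theta(1-\theta)})$ |

For general kernels, the procedure starts from a *pilot* model of the usual size, which also supplies the width if a non-constant width is wanted. The saving is then in the size and evaluation cost of the predictor, not in training. For Matérn regression and optimization no pilot model is needed, and training is polynomially cheaper as well. For the squared exponential kernel, $\gamma_k(n)$ is polylogarithmic and no polynomial saving is available.

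### 1.1 Related Work

Burt et al. (2019) bounded the number of inducing points needed for a small KL divergence to the exact posterior. Nieman et al. (2022) obtained optimal contraction rates for Matérn priors with order $n^{d/(2\nu+d)}$ inducing variables. Nieman et al. (2023) showed that spectral approximations of too low a dimension contract more slowly. These results concern integrated error, and we do not claim the optimal integrated rate for our predictors. We know of no earlier confidence bands or optimal uniform rates for sparse kernel regression from noisy data that use polynomially fewer points than the effective dimension.

**Selection of inducing points.** Ridge leverage score sampling gives $\lambda_{\max}\le\tau^2$ with $\tilde{\mathcal O}(\tilde d)$ points (Musco and Musco, 2017; Calandriello et al., 2019). These scores depend only on the inputs. Rules that use the responses have long been applied in practice (Smola and Bartlett, 2001; Titsias, 2009).

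The closest theory concerns *noise-free* interpolation. Wenzel et al. (2023) showed that interpolating at the largest residual gains a factor $m^{-1/2}$ over target-independent points. Santin et al. (2023) sharpened this, using a volume argument of Li and Siegel (2024), to the Sobolev rate $m^{-\nu/d-1/2}$. This gain is the idea behind our result, and our general lower bound uses a related volume argument.

Those theorems need exact values of a function of bounded norm. Applying them to the posterior mean loses the gain: noise of variance $R^2$ adds $R^2\sum_i\lambda_i/(\lambda_i+\tau^2)^2$ to its expected squared norm, and this can be of order $\tilde d$. Santin et al. (2018) studied regularized greedy interpolation and proved rates for the target-independent rule. Schaback and Werner (2006) studied minimum-norm fitting within a band, and proved finite termination of active-set methods.

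Our procedure works directly with the noisy band. It combines residual selection with Fedorov's exchange method (see Madan et al., 2019). Its analysis uses the online ridge regression identity (see Zhdanov and Kalnishkan, 2013).

**Kernel-based black-box optimization.** Batched elimination attains regret $\tilde{\mathcal O}(\sqrt{N\gamma_k(N)})$ (Camilleri et al., 2021; Li and Scarlett, 2022). This is optimal up to logarithms for general kernels (Ma and Scarlett, 2026). The S-BPE algorithm of Vakili et al. (2022) attains it with $\tilde{\mathcal O}(\gamma_k(N))$ inducing points. We keep this regret and reduce the model size. Our Matérn design borrows repeated evaluation from Calandriello et al. (2022) and local polynomials from Liu et al. (2021).

## 2 Kernel-Based Models and Sparse Approximations

Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$ and norm $\|\cdot\|$. Write $k_x=k(\cdot,x)$. We assume $k(x,x)>0$ and $k_{\max}=\sup_xk(x,x)<\infty$. The observations are $y_i=f(x_i)+\epsilon_i$, collected in $X_n$, $Y_n$ and $E_n$. The following assumption is in force throughout.

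**Assumption 2.1.** We have $\|f\|\le C$. The $\epsilon_i$ are independent, and $\mathbb E e^{t\epsilon_i}\le e^{t^2R^2/2}$ for all $t\in\mathbb R$.

Let $K$ be the kernel matrix of $X_n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_i=0$ for $i>n$. The effective dimension and maximal information gain are

$$\tilde d=\operatorname{tr}K(K+\tau^2I)^{-1},\qquad \gamma_k(n)=\sup_{X_n}\tfrac12\log\det(I+K/\tau^2).$$

They satisfy $\tilde d\le2\gamma_k(n)$. For $W\in\mathbb R^n$, put $k_W=\sum_iW_ik_{x_i}$ and let $|W|$ be the Euclidean norm. The exact posterior mean is denoted by $\mu_n$, and the exact variance is

$$\sigma_n^2(x)=\min_W\big\{\|k_x-k_W\|^2+\tau^2|W|^2\big\}. \tag{2}$$

For finite $Z\subset\mathcal X$, let $\mathcal H_Z=\operatorname{span}\{k_z:z\in Z\}$, with orthogonal projection $\Pi_Z$. We say that $g\in\mathcal H_Z$ *uses $|Z|$ inducing points*. Let $K_Z\preceq K$ be the Gram matrix of the vectors $\Pi_Zk_{x_i}$, and let $\lambda_{\max}(Z)$ be the largest eigenvalue of $K-K_Z$. The SVGP, or Nyström, statistics are

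$$\bar\mu_n=\arg\min_{g\in\mathcal H_Z}\sum_{i\le n}(y_i-g(x_i))^2+\tau^2\|g\|^2,$$

$$\bar\sigma_n^2(x)=\operatorname{dist}(k_x,\mathcal H_Z)^2+\min_W\big\{\|\Pi_Z(k_x-k_W)\|^2+\tau^2|W|^2\big\}. \tag{3}$$

The minimizer $V=V(x)$ in (3) satisfies $\bar\mu_n(x)=V^\top Y_n$. Formula (3) is the variance decomposition of Vakili et al. (2022, Theorem 3.2). Taking $Z=X_n$ recovers $\mu_n$ and $\sigma_n$.

The *Matérn setting* means $\mathcal X=[0,1]^d$ with a Matérn kernel of any smoothness $\nu>0$. We write $\theta=d/(2\nu+d)$. Constants $c,c_1,\dots$ and those hidden in $\mathcal O(\cdot)$ depend only on $C,R,\tau,k_{\max}$ and, in the Matérn setting, on the kernel and $d$.

## 3 Confidence Intervals with Response-Dependent Inducing Points

### 3.1 Recentring a Confidence Band

Let $U\subset\mathcal X$ be finite, and let $b:U\to(0,\infty)$ be the half-width of a band. Define

$$D(b)=\inf_L\Big\{\dim L+\max_{x\in U}\frac{C^2\operatorname{dist}(k_x,L)^2}{b(x)^2}\Big\},\qquad \Lambda=\max_{x\in U}\frac{C\|k_x\|}{b(x)},$$

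where $L$ ranges over finite-dimensional subspaces of $\mathcal H$. For projection onto a fixed subspace $L$ to have error at most $b$, the ratio in $D(b)$ must be at most one. In $D(b)$, it may be as large as $\dim L$ at the cost of a factor two.

**Theorem 3.1.** *Given any $\hat f:U\to\mathbb R$ and $b$, Algorithm 1 returns a function $g$ that uses at most $24D(b)$ inducing points. It takes $\mathcal O(|U|(1+D(b))^2\log(2+\Lambda))$ operations. If $|f-\hat f|\le b$ on $U$, then*

$$\|g\|\le2C\qquad\text{and}\qquad|f-g|\le3b\ \text{ on }U.$$

The algorithm first reduces the uncertainty of a strongly regularized model. It then adds points at which this model is far from the band, and it does not need to know $D(b)$. The theorem is deterministic, so no correction is needed for selecting the points from the data. Pseudo-code is given in Appendix A and the proof in Appendix B.

### 3.2 Confidence Intervals

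A *pilot* is an SVGP model $(\bar\mu_n,\bar\sigma_n)$ whose inducing set $Z^0$ satisfies $\lambda_{\max}(Z^0)\le\tau^2$. Both the exact model and the leverage score model used by Vakili et al. qualify.

**Theorem 3.2.** *Let $\mathcal X$ be finite, and let $X_n$ and $Z^0$ be independent of the noise. Put $r=R\sqrt{2\log(2|\mathcal X|/\delta)}$ and*

$$\beta_q=\Big(2+\frac{\sqrt{\lambda_{q+1}/q}}{\tau}\Big)C+\frac r\tau,\qquad\beta_*=2C+\frac r\tau .$$

*Run Algorithm 1 with $U=\mathcal X$ and $\hat f=\bar\mu_n$. With probability at least $1-\delta$, both statements below hold.*

*(i) For every integer $q\ge1$, the choice $b=\beta_q\bar\sigma_n$ gives $g$ with at most $48q$ inducing points and*

$$|f(x)-g(x)|\le6\beta_q\sigma_n(x)\quad\text{for all }x\in\mathcal X.$$

*(ii) The choice $b=\beta_*\bar\sigma_n$ gives $|f(x)-g(x)|\le6\beta_*\sigma_n(x)$ for all $x\in\mathcal X$. The number of inducing points is at most*

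$$24\min_{q\ge0}\Big\{q+1+\frac{C^2\lambda_{q+1}}{r^2}\Big\}\ \le\ 24+\frac{48C\sqrt{nk_{\max}}}{r}.$$

The proof is given in Appendix C. Every set of $q$ inducing points has $\lambda_{\max}\ge\lambda_{q+1}$. Thus, at the price of absolute constants, (i) divides the approximation term of (1) by $\sqrt q$. Any upper bound on $\lambda_{q+1}$ may be used in its place.

In the Matérn setting, every design has $\lambda_{q+1}=\mathcal O(nq^{-1-2\nu/d})$ by Lemma H.3. Hence (ii) uses $\mathcal O(n^{d/(2\nu+2d)})$ points.

**Remark 3.3 (Adaptive designs and continuous domains).** For an adaptively chosen design, take $\hat f=\mu_n$ and $b=\beta\sigma_n$, where $\beta$ is any multiplier valid for the exact model (e.g., Chowdhury and Gopalan, 2017). Theorem 3.1 and inequality (5) below give $|f-g|\le3\beta\sigma_n$. The number of points is at most $24\min_q\{q+(C/\beta)^2(1+\lambda_{q+1}/\tau^2)\}$.

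For infinite $\mathcal X$, suppose that there is a set $\mathbb X\subset\mathcal X$ of size polynomial in $n$ such that every $x$ has some $[x]\in\mathbb X$ with $\|k_x-k_{[x]}\|\le1/n$. This holds for squared exponential and Matérn kernels on bounded domains. Apply Theorem 3.2 with $U=\mathbb X$ and $|\mathbb X|$ in place of $|\mathcal X|$. We have $\|f-g\|\le3C$, and $|\sigma_n(x)-\sigma_n([x])|\le1/n$ by (2). Therefore $|f-g|\le6\beta_q(\sigma_n+1/n)+3C/n$ on all of $\mathcal X$, and likewise for $\beta_*$.

### 3.3 Optimality of the Number of Inducing Points

**Theorem 3.4.** *Let $U=\mathcal X$ be finite, and let $k$, $b$ and $a\ge1$ be arbitrary. Suppose that for every $f$ with $\|f\|\le C$, some $g$ using at most $m$ inducing points satisfies $|f-g|\le ab$. Then*

$$m\ \ge\ \frac{\lfloor D(b)/(32a^2)\rfloor}{\log_2\big(|\mathcal X|(3+2\Lambda)\big)}.$$

The widths in Theorem 3.2 have $\Lambda=\mathcal O(\sqrt n)$. So, for every kernel and design, the count of Algorithm 1 is worst-case optimal up to a factor $\mathcal O(\log(n|\mathcal X|))$ and an additive constant.

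Theorem 3.2 does not use the SVGP coefficients, and it contains a union-bound logarithm. Neither feature can be removed in general.

**Proposition 3.5.** *Let $\mathcal X=\{1,\dots,M\}$, with each point observed $t$ times.*

*(a) Let $M\ge16$ be a power of two, $t=\lceil\log^2M\rceil$ and $C=3$, and fix $\delta$. There is an instance on which Theorem 3.2(ii) gives error $\mathcal O(1/\sqrt{\log M})$ with $\mathcal O(\log M)$ points, whereas the SVGP mean has uniform error at least $1/8$ for every $Z$ with $|Z|\le M/144$.*

*(b) Let $k$ be the identity kernel, with $N(0,R^2)$ noise, and let $0<w\le C/2$. Suppose that an estimator using at most $m$ inducing points satisfies $\Pr[|f(x)-g(x)|\le w]\ge1/2$ for each fixed $x$ and $f$. Then $w^2\ge\frac{R^2}{4t}\log\frac{M}{4m}$.*

Both results are proved in Appendix D.

## 4 Sparse Regression with Fewer Inducing Points

We now let the learner choose the design, as in Section 4 of Vakili et al. (2022). This freedom removes the obstruction in Proposition 3.5(a). We consider two cases:

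- **(a)** Any kernel on a finite domain, with $\ell=\log(4|\mathcal X|/\delta)$ and $\varepsilon_n=\sqrt{\gamma_k(n)\ell/n}$.
- **(b)** The Matérn setting, with $\ell=\log(4n/\delta)$ and $\varepsilon_n=(\ell/n)^{\nu/(2\nu+d)}$.

### 4.1 Dataset

The data are collected in two stages. The first finds the inducing points.

**Lemma 4.1.** *Let $S\subset\mathcal X$ be nonempty and closed, and let $\varepsilon\ge\varepsilon_n$. From $n$ non-adaptive queries in $S$, one can compute $g$ such that, with probability at least $1-\delta$,*

$$\|g\|\le2C\qquad\text{and}\qquad\sup_S|f-g|\le c_1\varepsilon.$$

*In case (a), $g$ uses $\mathcal O(\gamma_k(\lceil\varepsilon^{-2}\rceil))$ inducing points.*

*In case (b), it uses $\mathcal O(\varepsilon^{-2\theta})$ inducing points, and the queries occupy at most $\max\{1,\varepsilon^{-d/\nu}\}$ locations. Given these locations, $g$ is computed in $\mathcal O(n+\varepsilon^{-d/\nu-4\theta}\log(2n))$ operations.*

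Apply the lemma with $S=\mathcal X$, $n_1=\lfloor n/2\rfloor$ queries, confidence parameter $\delta/2$, and $\varepsilon=3\varepsilon_n$. This gives an inducing set $Z$ and $g\in\mathcal H_Z$.

In the second stage $Z$ stays fixed, and $\bar\mu_t$ denotes the SVGP mean on all $t$ observations collected so far. For $t=n_1,\dots,n-1$, we stop if $\|\bar\mu_t-g\|_{L^\infty}\le\vartheta$. Otherwise we query a point where $|\bar\mu_t-g|>\vartheta$. The threshold $\vartheta=\mathcal O(\varepsilon_n)$ is specified in (8). Let $T\le n$ be the total number of queries.

### 4.2 Uniform Convergence of the SVGP Mean

**Theorem 4.2.** *Let $n\ge\max\{2,\ell\}$. With probability at least $1-\delta$,*

$$\|f-\bar\mu_T\|_{L^\infty}=\mathcal O(\varepsilon_n).$$

*The number of inducing points is $\mathcal O\big(\gamma_k(\lceil n/(\gamma_k(n)\ell)\rceil)\big)$ in case (a), and $\mathcal O\big((n/\ell)^{\theta(1-\theta)}\big)$ in case (b).*

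The proof is given in Appendix E. Case (a) has the same predictor formula and error bound as Theorem 4.1 of Vakili et al. (2022), which uses $\tilde{\mathcal O}(\gamma_k(n))$ points. It extends to the continuous domains of Remark 3.3 by running the first stage on $\mathbb X$, which adds $3C/n$ to the error of $g$. In case (b), $\varepsilon_n$ is the classical uniform rate for smoothness $\nu$ (Stone, 1982), including the power of the logarithm.

### 4.3 Lower Bounds for Matérn Kernels

**Theorem 4.3.** *In the Matérn setting, fix $P>0$. There is $c_P>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that an estimator, based on any design, returns $g\in\mathcal H_Z$ with $|Z|\le m$. Suppose also that for every $f$ with $\|f\|\le C$,*

$$\Pr\big[\|f-g\|_{L^\infty}\le\varepsilon\ \text{ and }\ \|g\|\le\varepsilon^{-P}\big]\ge\tfrac12.$$

*Then $m\ge c_P\varepsilon^{-2\theta}$. If the distribution of $Z$ does not depend on $f$, then $m\ge c_P\varepsilon^{-d/\nu}$.*

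The proof is given in Appendix F. The norm condition is mild, since every SVGP mean has norm at most $|Y_n|/\tau$.

For fixed $\delta\le1/4$ and error $\mathcal O(\varepsilon_n)$, the optimal number of inducing points among such estimators is therefore of order $(n/\log n)^{\theta(1-\theta)}$. Points chosen without the responses must number at least a constant times $(n/\log n)^\theta$. The count of Vakili et al. is thus optimal up to logarithms for such points, and the polynomial gain requires using the responses.

## 5 Kernel-Based Black-Box Optimization

The regret after $N\ge2$ queries is $\mathcal R(N)=\sum_{t\le N}(f(x^*)-f(x_t))$, where $x^*$ maximizes $f$. We use at most $B=\lceil\log_2N\rceil$ batches, starting from $\mathcal X_1=\mathcal X$.

Batch $i$ applies Lemma 4.1 to $S=\mathcal X_i$ with $2^i$ queries, confidence parameter $\delta/B$, and accuracy $\varepsilon^{(i)}$:

- In case (a), $\varepsilon^{(i)}=\sqrt{\gamma_k(N)\ell/2^i}$, where now $\ell=\log(4B|\mathcal X|/\delta)$.
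- In case (b), $\varepsilon^{(i)}=(\ell/2^i)^{\nu/(2\nu+d)}$, where now $\ell=\log(4BN/\delta)$.

With $g_i$ the resulting function, we set

$$\mathcal X_{i+1}=\big\{x\in\mathcal X_i:\ g_i(x)\ge\max_{\mathcal X_i}g_i-2c_1\varepsilon^{(i)}\big\}.$$

**Theorem 5.1.** *With probability at least $1-\delta$, the following hold.*

*(a) $\mathcal R(N)=\mathcal O(\sqrt{N\gamma_k(N)\ell})$, and each $g_i$ uses $\mathcal O(\gamma_k(\lceil N/\gamma_k(N)\rceil))$ inducing points.*

*(b) $\mathcal R(N)=\mathcal O(N^{\frac{\nu+d}{2\nu+d}}\ell^{\frac{\nu}{2\nu+d}})$, and each $g_i$ uses $\mathcal O(N^{\theta(1-\theta)})$ inducing points. All the $g_i$ together are fitted in $\mathcal O(N+N^{3\theta-2\theta^2}\log N)=\mathcal O(N^{9/8}\log N)$ operations.*

The proof is given in Appendix G. The corresponding cost bound for S-BPE is $\tilde{\mathcal O}(N^{2+2\theta})$. Both figures exclude searches over the domain, which here means choosing the query locations and maximizing $g_i$.

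## 6 Conclusion

When inducing points may depend on the responses, a confidence band of half-width $b$ needs about $D(b)$ of them, and this can be polynomially smaller than the effective dimension. The reduction carries over to uniform regression and to optimization. Two questions remain open here. The first is when the pilot can be avoided beyond Matérn kernels. The second is whether the Matérn SVGP mean attains the same count without a second sampling stage.

## Appendix A. Pseudo-Code

Put $\phi_x=Ck_x/b(x)$. For an integer $p\ge1$ and a multiset $Z$ of points of $U$, define

$$A_Z=pI+\sum_{z\in Z}\phi_z\otimes\phi_z,\qquad v_Z(x)=\langle\phi_x,A_Z^{-1}\phi_x\rangle,$$

$$g_Z=\arg\min_{g\in\mathcal H}\ \sum_{z\in Z}\frac{(\hat f(z)-g(z))^2}{b(z)^2}+\frac{p\|g\|^2}{C^2}\ \in\ \mathcal H_Z. \tag{4}$$

**Algorithm 1.**

1. Set $p=1$ and $Z=\emptyset$.
2. While some $x\in U$ has $v_Z(x)>1$:
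   - Insert $x$ into $Z$.
   - If now $|Z|=p$, delete one $z\in Z$ with $v_Z(z)\le1/4$. If there is no such $z$, double $p$ and reset $Z=\emptyset$.
3. Repeat at most $2p-2$ times: if some $x\in U$ has $|\hat f(x)-g_Z(x)|>2b(x)$, insert it into $Z$.
4. Return $g=g_Z$.

The proofs below use three auxiliary lemmas, which are stated and proved in Appendix H.

## Appendix B. Proof of Theorem 3.1 (Recentring)

**Size.** Suppose that $|Z|=p$, and put $\Sigma=p^{-1}\sum_{z\in Z}\phi_z\otimes\phi_z$. The operator $\Sigma(\Sigma+I)^{-1}$ is dominated by both $I$ and $\Sigma$. Splitting its trace over $L$ and $L^\perp$ gives, for every $L$,

$$\sum_{z\in Z}v_Z(z)=\operatorname{tr}\Sigma(\Sigma+I)^{-1}\le\dim L+\frac1p\sum_{z\in Z}\operatorname{dist}(\phi_z,L)^2.$$

The left side is thus at most $D(b)$. Hence $p$ is doubled only if $p<4D(b)$, and the final value satisfies $p=1$ or $p<8D(b)$. Step 2 ends with $|Z|\le p-1$. The output therefore has $|Z|\le3p-3\le24D(b)$.

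**Running time.** Inserting $x$ multiplies $\det(A_Z/p)$ by $1+v_Z(x)$, and deleting $z$ multiplies it by $1-v_Z(z)$. While $p$ is unchanged, each pass through Step 2 multiplies it by at least $3/2$. By Hadamard's inequality it never exceeds $(1+\Lambda^2)^p$. So there are $\mathcal O(p\log(2+\Lambda))$ passes for each value of $p$.

Each insertion or deletion is a rank-one update. Maintaining the inverse regularized Gram matrix and all values $v_Z(x)$, $g_Z(x)$ costs $\mathcal O(p^2+|U|p)$ per update. This is $\mathcal O(|U|p)$ because $D(b)\le|U|$. Summing over the values of $p$ gives the stated cost.

**Accuracy.** Assume $|f-\hat f|\le b$. Suppose that Step 3 ends with a violating point remaining. Insert it as well, so that $t=2p-1$ violating points have been inserted.

Apply Lemma H.1 to the elements of $Z$, with those from Step 2 listed first. Use features $\phi_z$, labels $\hat f(z)/b(z)$, ridge $p$ and comparator $f/C$. Then $|\xi_j|\le1$, $\Psi_0\le p$, and $\xi_j-u_j$ is the current residual $(\hat f-g_Z)/b$ at the $j$-th point.

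Insertions do not increase $v_Z$. Each of the last $t$ points therefore has $v_j\le1$ and $(\xi_j-u_j)^2>4$. Summing the identity of the lemma and using $\Psi_j\ge0$, we get

$$2t<\sum_j\frac{(\xi_j-u_j)^2}{1+v_j}\le\Psi_0+\sum_j\xi_j^2\le p+(p-1+t)=2t.$$

This is a contradiction. Hence $|\hat f-g|\le2b$ and $|f-g|\le3b$. Comparing $g$ with $f$ in (4) gives $p\|g\|^2/C^2\le|Z|+p\le4p$. ∎

## Appendix C. Proof of Theorem 3.2 (Confidence Intervals)

Suppose that a subspace $L$ satisfies $\operatorname{dist}(k_W,L)^2\le\lambda|W|^2$ for all $W$. Then

$$\operatorname{dist}(k_x,L)\le\|k_x-k_W\|+\sqrt\lambda\,|W|\ \text{ for all }W,\qquad\operatorname{dist}(k_x,L)^2\le\Big(1+\frac\lambda{\tau^2}\Big)\sigma_n^2(x). \tag{5}$$

The first bound is the triangle inequality. The second follows from it by Cauchy–Schwarz and (2).

The hypothesis holds for $L=\mathcal H_{Z^0}$ with $\lambda=\tau^2$. It also holds with $\lambda=\lambda_{q+1}$ for the span $L_q$ of the vectors $k_W$, where $W$ ranges over the top $\min\{q,n\}$ eigenvectors of $K$.

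**The pilot.** By (5), the first term of (3) is at most $2\sigma_n^2(x)$. The second is at most $\sigma_n^2(x)$, by comparison with (2). Hence $3\bar\sigma_n\le3\sqrt3\,\sigma_n\le6\sigma_n$.

By Pythagoras, (3) can be written as $\bar\sigma_n^2(x)=\|k_x-\Pi_{Z^0}k_V\|^2+\tau^2|V|^2$. Also $\|k_V-\Pi_{Z^0}k_V\|\le\tau|V|$. Thus $\|k_x-k_V\|\le2\bar\sigma_n(x)$, and for every $t\ge0$,

$$C\|k_x-k_V\|+t|V|\le(2C+t/\tau)\,\bar\sigma_n(x). \tag{6}$$

The vectors $V(x)$ are independent of the noise. By the sub-Gaussian tail bound and a union bound, $|V(x)^\top E_n|\le r|V(x)|$ for all $x$, with probability at least $1-\delta$. Since $f(x)-\bar\mu_n(x)=\langle f,k_x-k_V\rangle-V^\top E_n$, inequality (6) then gives $|f-\bar\mu_n|\le\beta_*\bar\sigma_n$.

On this event, Theorem 3.1 gives all the stated error bounds. It remains to bound $D(b)$.

**Part (i).** Use (6) with $t=r+C\sqrt{\lambda_{q+1}/q}$, and then (5):

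$$b(x)\ge C\|k_x-k_V\|+C\sqrt{\lambda_{q+1}/q}\,|V|\ge\frac{C\operatorname{dist}(k_x,L_q)}{\sqrt q}.$$

Hence $D(b)\le2q$.

**Part (ii).** Inequalities (5) and (6), with $t=r$, give

$$C\operatorname{dist}(k_x,L_q)\le\max\{1,C\sqrt{\lambda_{q+1}}/r\}\,b(x).$$

Hence $D(b)\le q+1+C^2\lambda_{q+1}/r^2$. For the last bound, use $\lambda_{q+1}\le nk_{\max}/(q+1)$ and take $q=\lfloor C\sqrt{nk_{\max}}/r\rfloor$. The case $q=0$ of the display also shows $\Lambda=\mathcal O(\sqrt n)$. ∎

## Appendix D. Proofs of Theorem 3.4 and Proposition 3.5 (Optimality)

**Theorem 3.4.** Let $q=\lfloor D(b)/(32a^2)\rfloor$. We may assume $q\ge1$. Put $\phi'_x=Ck_x/(4ab(x))$.

We have $D(4ab)\ge D(b)/(16a^2)\ge2q$. So for every subspace $L$ of dimension at most $q$, some $x$ has $\operatorname{dist}(\phi'_x,L)^2\ge q$. Choosing points successively gives $z_1,\dots,z_q$ whose vectors $\phi'_{z_j}$ have Gram determinant at least $q^q$.

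The Euclidean unit ball of $\mathbb R^q$ contains a cube of side $2/\sqrt q$. Therefore the ellipsoid

$$\mathcal E=\Big\{\Big(\frac{f(z_j)}{4ab(z_j)}\Big)_{j\le q}:\ \|f\|\le C\Big\}$$

has volume at least $2^q$.

By hypothesis, each point of $\mathcal E$ is within sup-norm distance $1/4$ of one of at most $|\mathcal X|^m$ subspaces of dimension at most $m$. The approximating vector has sup norm at most $(\Lambda+1)/4$. Within each subspace, such vectors have a $1/4$-net of size at most $(3+2\Lambda)^m$, by the usual volume bound.

Thus $\mathcal E$ is covered by $(|\mathcal X|(3+2\Lambda))^m$ cubes of side one. Comparing volumes proves the theorem. ∎

**Proposition 3.5(a).** Let $H$ be the symmetric Sylvester–Hadamard matrix with entries $\pm M^{-1/2}$, so that $H^2=I$. Take the kernel matrix on $\mathcal X$ to be $\Gamma=I+H/2$. Let $f=He_1-e_1/2$, and let the noise be zero, which Assumption 2.1 allows. Then

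$$\|f\|^2=f^\top\Gamma^{-1}f\le\tfrac92,\qquad|f(1)|\ge\tfrac14,\qquad\Gamma f=\tfrac34He_1.$$

Since $\lambda_1\le3t/2$ and $\sigma_n^2\le\tau^2/t$, Theorem 3.2(ii) with $q=0$ gives the first claim.

Now write $\bar\mu_n=\Gamma\alpha$ with $\alpha$ supported on $Z$, so that $|\alpha|\le2|\bar\mu_n|$. The normal equations give $t(f-\bar\mu_n)^\top\bar\mu_n=\tau^2\|\bar\mu_n\|^2\ge0$. Hence

$$|\bar\mu_n|^2\le(\Gamma f)^\top\alpha\le\tfrac34\sqrt{|Z|/M}\cdot2|\bar\mu_n|.$$

If $|Z|\le M/144$, then $|\bar\mu_n(1)|\le1/8$, and the error at the first point is at least $1/8$. ∎

**Proposition 3.5(b).** The function $g$ is nonzero at no more than $m$ points. So under $f=0$, some $x$ has $\Pr[g(x)\ne0]\le m/M$. Under $f=2we_x$, this event has probability at least $1/2$. The likelihood ratio has second moment $e^{4tw^2/R^2}$ under $f=0$. Cauchy–Schwarz gives $1/4\le(m/M)e^{4tw^2/R^2}$. ∎

## Appendix E. Proofs of Lemma 4.1 and Theorem 4.2 (Regression)

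### E.1 The First Stage

**Case (a).** Choose $x_j\in\arg\max_S\sigma_{j-1}$. Following Srinivas et al. (2010), monotonicity of the variance and the bound $v\le(1+v)\log(1+v)$ give, for every $t\ge1$,

$$\max_S\sigma_t^2\le\frac1t\sum_{j\le t}\sigma_{j-1}^2(x_j)\le\frac{2(\tau^2+k_{\max})\gamma_k(t)}{t}. \tag{7}$$

Query the first $n$ points. By Appendix C with $Z^0=X_n$, we have $|f-\mu_n|\le\beta_*\sigma_n\le c\varepsilon$ on $S$, with probability at least $1-\delta$. Apply Theorem 3.1 with $U=S$, $\hat f=\mu_n$ and $b=c\varepsilon$.

To bound $D(b)$, consider the first $t=\lceil\varepsilon^{-2}\rceil$ points of the same sequence. Their kernel matrix has $q\le2\gamma_k(t)/\log2$ eigenvalues above $\tau^2$. By (5) and (7), the corresponding space $L_q$ satisfies

$$\operatorname{dist}(k_x,L_q)^2\le2\sigma_t^2(x)=\mathcal O(\gamma_k(t)\varepsilon^2)\quad\text{for }x\in S.$$

Hence $D(b)=\mathcal O(\gamma_k(t))$.

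**Case (b).** Let $d_0$ be as in Lemma H.3. If $\varepsilon^{-1/\nu}<d_0$, then $\varepsilon$ is bounded below by a constant. In that case, place all queries at one point and return $g=0$.

Otherwise, take the set $U\subset S$ of Lemma H.3(ii) with $1/h=\lfloor\varepsilon^{-1/\nu}/d_0\rfloor$. Then $h^\nu=\mathcal O(\varepsilon)$ and $|U|\le\varepsilon^{-d/\nu}\le n$.

Spread the queries evenly over $U$, so that each point receives at least $n/(2|U|)$ of them. Let $\hat f$ be the sample means. With probability at least $1-\delta$,

$$|f-\hat f|\le2R\sqrt{|U|\ell/n}\le2R\varepsilon\quad\text{on }U,$$

because $\ell/n\le\varepsilon^{2+d/\nu}$.

Apply Theorem 3.1 with $b=2R\varepsilon$. Lemma H.3(ii), applied to $f-g$, gives $\sup_S|f-g|=\mathcal O(\varepsilon)$. Lemma H.3(i), at mesh $h'=1/\lceil\varepsilon^{-2/(2\nu+d)}\rceil$, gives

$$D(b)=\mathcal O\big(h'^{-d}+h'^{2\nu}\varepsilon^{-2}\big)=\mathcal O(\varepsilon^{-2\theta}).$$

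The running time follows from Theorem 3.1. ∎

### E.2 The Second Stage

Put $\eta=3c_1\varepsilon_n$ and $\ell'=\log(4/\delta)$. With probability at least $1-\delta/2$, the first stage gives $\|f-g\|_{L^\infty}\le\eta$ and $\|g\|\le2C$. The bounds on $|Z|$ are those of Lemma 4.1.

Let $G$ be a deterministic upper bound on two quantities: the effective dimension of the first-stage design, and $\log\det(I+K_Z/\tau^2)$ for every design of at most $n$ points.

In case (a) we can take $G=2\gamma_k(n)$. In case (b), the first quantity is at most the number of distinct locations, and the second is at most $|Z|\log(1+nk_{\max}/\tau^2)$. So we can take $G=\mathcal O(\ell(n/\ell)^\theta)$. In both cases $1+G+\ell'=\mathcal O(n\varepsilon_n^2)$. Define

$$\vartheta^2=\frac{160}{n}\Big(1+\frac{k_{\max}}{\tau^2}\Big)\big(n\eta^2+\tau^2C^2+R^2G+R^2\ell'\big)=\mathcal O(\varepsilon_n^2). \tag{8}$$

It suffices to show that the stopping condition is met, since then $\|f-\bar\mu_T\|_{L^\infty}\le\eta+\vartheta$.

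We use Lemma H.1 in $\mathcal H_Z$, with features $\phi_t=\Pi_Zk_{x_t}$, labels $y_t$, ridge $\tau^2$ and comparator $g$. Thus $u_t=(\bar\mu_{t-1}-g)(x_t)$, $v_t\le k_{\max}/\tau^2$, and $\xi_t=e_t+\epsilon_t$ with $e_t=(f-g)(x_t)$.

**The initial potential.** The set $Z$ depends on the first-stage noise $E$, so we need a bound that holds for all $Z$. For the first-stage design, $K_Z\preceq K$ implies

$$\Big\|A_{n_1}^{-1/2}\sum_{t\le n_1}\epsilon_t\phi_t\Big\|^2=E^\top K_Z(K_Z+\tau^2I)^{-1}E\le E^\top K(K+\tau^2I)^{-1}E.$$

The matrix on the right is deterministic. By Lemma H.2 and Markov's inequality, the right side is at most $2R^2G+4R^2\ell'$, except with probability $\delta/4$.

The same identity, with $(e_t)$ in place of $E$, gives the bound $n_1\eta^2$ for the corresponding sum. Also $A_{n_1}(\bar\mu_{n_1}-g)=\sum_{t\le n_1}\xi_t\phi_t-\tau^2g$. Therefore

$$\Psi_{n_1}\le3\big(4\tau^2C^2+n_1\eta^2+2R^2G+4R^2\ell'\big). \tag{9}$$

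**The increments.** For $t>n_1$, put

$$w_t=\frac{v_t}{1+v_t},\qquad\zeta_t=(1-w_t)u_t^2,\qquad\Xi_t=2w_t\epsilon_t^2+2(1-w_t)u_t\epsilon_t.$$

Set $u_t=v_t=0$ after stopping. Before stopping, the inequalities $\xi_t^2\le2e_t^2+2\epsilon_t^2$ and $2e_tu_t\le2e_t^2+u_t^2/2$ give

$$\Psi_t-\Psi_{t-1}=w_t\xi_t^2+2(1-w_t)\xi_tu_t-\zeta_t\le2\eta^2+\Xi_t-\zeta_t/2. \tag{10}$$

The quantities $u_t$ and $v_t$ are determined before $\epsilon_t$ is drawn. Lemma H.2 gives

$$\mathbb E\big[e^{\Xi_t/(8R^2)}\mid\text{past}\big]\le(1+v_t)^{1/2}e^{\zeta_t/(32R^2)}.$$

Dividing by the right side and multiplying over $t$ yields a nonnegative supermartingale. Also $\sum_t\log(1+v_t)\le G$. By Markov's inequality, except with probability $\delta/4$,

$$\sum_{n_1<t\le n}\Xi_t\le\frac14\sum_{n_1<t\le n}\zeta_t+4R^2G+8R^2\ell'. \tag{11}$$

**Conclusion.** Suppose that all three events hold and the stopping condition is never met. Summing (10), and using (9), (11) and $\Psi_n\ge0$, gives

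$$\sum_{n_1<t\le n}\zeta_t\le80\big(n\eta^2+\tau^2C^2+R^2G+R^2\ell'\big).$$

But this sum has at least $n/2$ terms, each larger than $\vartheta^2/(1+k_{\max}/\tau^2)$. This contradicts (8). ∎

## Appendix F. Proof of Theorem 4.3 (Matérn Lower Bounds)

Put $s=\nu+d/2$. The Matérn RKHS on $\mathbb R^d$ has inner product

$$\langle u,v\rangle=\int\hat u\,\overline{\hat v}\,\chi,\qquad\chi(\omega)=c_0(\alpha_0^2+|\omega|^2)^s,$$

for constants $c_0,\alpha_0>0$, where hats denote the unitary Fourier transform. For $v\in C_c^\infty$, this equals $\int u\,\mathcal Lv$, where $\mathcal L$ is the Fourier multiplier $\chi$. Restriction to $\mathcal X$ does not increase norms, and it preserves the norm of every $g\in\mathcal H_Z$. We may therefore work on $\mathbb R^d$. Constants in this appendix may depend on $P$.

**Test functions.** Fix an integer $J$ with $2J-d>s(P+1)$. Let $\psi=\Delta^J\psi_0$, where $\psi_0\ne0$ is smooth and supported in the unit ball.

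For small $h$, let $a_1,\dots,a_M$ be a grid of spacing $\rho h$ in $[1/3,2/3]^d$. Here $\rho\ge4$ is a constant chosen below, so $M\asymp h^{-d}$. The functions $\psi_i=\psi((\cdot-a_i)/h)$ have disjoint supports, and $\|\psi_i\|^2\asymp h^{-2\nu}$ by scaling.

The function $y\mapsto h^{2s}\mathcal L\psi_i(a_i+hy)$ has Fourier transform $c_0(\alpha_0^2h^2+|\omega|^2)^s\hat\psi(\omega)$. A derivative of order $j$ of the first factor is $\mathcal O((1+|\omega|)^{2s}|\omega|^{-j})$, uniformly in $h\le1$. The Schwartz function $\hat\psi$ vanishes to order $2J$ at zero. So all derivatives of the product up to order $2J$ are bounded in $L^1$, uniformly in $h$. Hence

$$|\mathcal L\psi_i(y)|\le ch^{-2s}\big(1+|y-a_i|/h\big)^{-2J}. \tag{12}$$

Suppose that $Z$ misses the support of $\psi_i$. Then $\langle g,\psi_i\rangle=0$ by the reproducing property. Suppose also that the estimator succeeds, meaning that the event in the theorem holds. Split $\int(f-g)\mathcal L\psi_i$ over $\mathcal X$ and its complement, and use $|f-g|\le\sqrt{k_{\max}}\|f-g\|$ on the complement. By (12),

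$$\langle f,\psi_i\rangle\le ch^{-2\nu}\big(\varepsilon+h^{2J-d}\varepsilon^{-P}\big). \tag{13}$$

**Arbitrary inducing points.** By (12) and $2J>d$, we have $\sum_{j\ne i}|\langle\psi_i,\psi_j\rangle|\le c\rho^{-2J}h^{-2\nu}$. Fix $\rho$ so that this is at most $\|\psi_1\|^2/2$.

Then $F=\sum_i\psi_i$ satisfies $\|F\|^2\le\frac32M\|\psi_1\|^2$ and $\langle F,\psi_i\rangle\ge\frac12\|\psi_1\|^2$. So $f=CF/\|F\|$ has $\langle f,\psi_i\rangle\ge c'h^{-2\nu}h^s$ for every $i$.

Take $h=(\Omega\varepsilon)^{1/s}$ with a large constant $\Omega$. By the choice of $J$, we have $h^{2J-d}\varepsilon^{-P}=o(\varepsilon)$, so (13) is false for small $\varepsilon$. Whenever the estimator succeeds, $Z$ must therefore meet all $M$ supports. Hence $m\ge M\ge c_P\varepsilon^{-d/s}=c_P\varepsilon^{-2\theta}$.

**Inducing points whose distribution does not depend on $f$.** Take $h=(\Omega\varepsilon)^{1/\nu}$ and $f=C\psi_i/\|\psi_i\|$. Then $\langle f,\psi_i\rangle\ge c'h^{-2\nu}h^\nu$, and again (13) is false. So $Z$ meets the support of $\psi_i$ with probability at least $1/2$. This holds for every $i$ under the same distribution of $Z$. Hence $m\ge\mathbb E|Z|\ge M/2\ge c_P\varepsilon^{-d/\nu}$. ∎

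## Appendix G. Proof of Theorem 5.1 (Regret Bounds)

Every completed batch has $2^i\le N$, so $\varepsilon^{(i)}$ is admissible in Lemma 4.1. Apply that lemma conditionally on the earlier batches, and take a union bound. With probability at least $1-\delta$, we have $\sup_{\mathcal X_i}|f-g_i|\le c_1\varepsilon^{(i)}$ in every completed batch.

On this event, $x^*$ is never eliminated, and each $x\in\mathcal X_{i+1}$ satisfies $f(x^*)-f(x)\le4c_1\varepsilon^{(i)}$. Therefore

$$\mathcal R(N)\le4C\sqrt{k_{\max}}+\sum_{i:\,2^i\le N}2^{i+1}\cdot4c_1\varepsilon^{(i)}.$$

The sum is geometric in both cases, which gives the regret bounds. The counts follow from Lemma 4.1. In case (b), batch $i$ costs $\mathcal O(2^i+2^{i(\theta+2\theta(1-\theta))}\log N)$ operations, and $\theta+2\theta(1-\theta)=3\theta-2\theta^2\le9/8$. ∎

## Appendix H. Proofs of Auxiliary Lemmas

The three lemmas are standard, and we include their proofs for completeness.

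**Lemma H.1 (Online ridge identity).** *Given vectors $\phi_t$, labels $y_t$ and a ridge $\alpha>0$, put $A_t=\alpha I+\sum_{i\le t}\phi_i\otimes\phi_i$ and $\hat g_t=A_t^{-1}\sum_{i\le t}y_i\phi_i$. For a comparator $g^\circ$, put*

$$\xi_t=y_t-\langle g^\circ,\phi_t\rangle,\qquad u_t=\langle\hat g_{t-1}-g^\circ,\phi_t\rangle,\qquad v_t=\langle\phi_t,A_{t-1}^{-1}\phi_t\rangle,$$

*and $\Psi_t=\|A_t^{1/2}(\hat g_t-g^\circ)\|^2$. Then $\Psi_0=\alpha\|g^\circ\|^2$ and*

$$\Psi_t-\Psi_{t-1}=\xi_t^2-\frac{(\xi_t-u_t)^2}{1+v_t}.$$

*Proof.* The vector $S_t=A_t(\hat g_t-g^\circ)$ satisfies $S_t=S_{t-1}+\xi_t\phi_t$ and $\Psi_t=\langle S_t,A_t^{-1}S_t\rangle$. By the Sherman–Morrison formula,

$$\Psi_t=\Psi_{t-1}+2\xi_tu_t+\xi_t^2v_t-\frac{(u_t+\xi_tv_t)^2}{1+v_t}.$$

This simplifies to the claim. ∎

**Lemma H.2 (Quadratic moments).** *Let $E$ have independent $R$-sub-Gaussian entries, and let $\epsilon$ be one such variable. For a fixed matrix $0\preceq Q\preceq I$ and fixed $w\in[0,1)$, $u\in\mathbb R$,*

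$$\mathbb E\,e^{E^\top QE/(4R^2)}\le e^{\operatorname{tr}Q/2},\qquad\mathbb E\,e^{(w\epsilon^2+(1-w)u\epsilon)/(4R^2)}\le(1-w)^{-1/2}e^{(1-w)u^2/(32R^2)}.$$

*Proof.* Write $e^{|y|^2/2}=\mathbb E e^{y^\top\mathsf N}$ for an independent standard Gaussian $\mathsf N$. Integrate over the noise first, and then over $\mathsf N$. For the first expectation, this gives the bound $\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}$. In one dimension, it gives, for $0\le2aR^2<1$,

$$\mathbb E e^{a\epsilon^2+t\epsilon}\le(1-2aR^2)^{-1/2}\exp\frac{R^2t^2}{2(1-2aR^2)}.$$

Take $a=w/(4R^2)$ and $t=(1-w)u/(4R^2)$, and use $1-w/2\ge1-w$. ∎

**Lemma H.3 (Local polynomial approximation).** *In the Matérn setting, let $d_0$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$. Let $1/h$ be a positive integer.*

*(i) There is a subspace $L$ with $\dim L\le d_0h^{-d}$ and $\sup_x\operatorname{dist}(k_x,L)\le ch^\nu$. Consequently, $\lambda_{q+1}=\mathcal O(nq^{-1-2\nu/d})$ for every design and every $q\ge1$.*

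*(ii) Every nonempty closed $S\subset\mathcal X$ has a subset $U$ with $|U|\le d_0h^{-d}$ such that*

$$\sup_S|u|\le d_0\max_U|u|+ch^\nu\|u\|\quad\text{for all }u\in\mathcal H.$$

*Proof.* Extend $u$ to $\mathbb R^d$ with minimal norm, which is a linear isometry. Split its Fourier transform at $|\omega|=1/h$, and apply Cauchy–Schwarz with the weight $\chi$ of Appendix F. The high-frequency part is bounded by $ch^\nu\|u\|$. The derivatives of order $j=\lfloor\nu\rfloor+1>\nu$ of the low-frequency part are bounded by $ch^{\nu-j}\|u\|$.

Divide $\mathcal X$ into $h^{-d}$ closed cubes $Q$ of side $h$. Let $T_Qu$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$ of the low-frequency part at the centre of $Q$. Then $T_Q$ is a bounded linear map, and

$$\sup_Q|u-T_Qu|\le ch^\nu\|u\|. \tag{14}$$

For (i), let $L$ be spanned by the Riesz representers of the coefficients of all the $T_Qu$. For $x\in Q$, the functional $u\mapsto T_Qu(x)$ is represented in $L$, so (14) bounds the distance. With $p=d_0h^{-d}$, it follows that

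$$p\,\lambda_{2p}\le\sum_{i>p}\lambda_i\le\sum_{i\le n}\operatorname{dist}(k_{x_i},L)^2\le cnh^{2\nu}.$$

Monotonicity of the eigenvalues and $\lambda_1\le nk_{\max}$ give the bound for all $q$.

For (ii), consider a cube $Q$ that meets $S$. Fix a basis of the polynomial space restricted to $S\cap Q$. Choose as many points of $S\cap Q$ as there are basis functions, maximizing the absolute value of the Vandermonde determinant. By Cramer's rule, the associated Lagrange functions are bounded by one on $S\cap Q$. So the supremum of $|T_Qu|$ over $S\cap Q$ is at most $d_0$ times its maximum over these points. Let $U$ be the union of these point sets, and apply (14) twice. ∎
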